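# A ferromagnet with an equilibrium Kauzmann transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct lattices on which the three-spin Ising ferromagnet, with unit couplings and a unique ground state, has an ideal glass transition in its unrestricted Gibbs measure. The lattices are specially designed and the transition occurs at low temperature. They can have any fixed connectivity of at least four, and no loops below any fixed length. The configurational entropy vanishes linearly, there is no latent heat, and below the transition the overlap distribution has two peaks. The phase just above the transition is not the paramagnet, and we prove that this is unavoidable. At bounded connectivity, a three-spin ferromagnet whose paramagnetic phase ends with the discontinuous appearance of macroscopically distinct equilibrium states must release latent heat, which we bound from below.

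Mean-field theory describes the ideal glass transition as an entropy crisis [1–3]. Above the Kauzmann temperature $T_K$ the Gibbs measure is spread over exponentially many states. Their entropy vanishes linearly at $T_K$, and below it a few macroscopically different states share the weight. The energy stays continuous. This scenario was found in models with random, competing couplings, for which the transition has since been located rigorously also at finite connectivity [4]. Replica studies of deterministic models indicated that the randomness can be removed [5].

Franz, Mézard, Ricci-Tersenghi, Weigt and Zecchina [6] removed the competition as well. Using replicas and simulations, they found the same scenario in the three-spin ferromagnet on a random Husimi lattice. Their transition, however, lies on a supercooled branch: at connectivity four they obtain $T_K\simeq0.66$, whereas in equilibrium the system crystallizes at $T\simeq1.21$. Later disorder-free solvable models also rely on avoiding or suppressing the crystal [7]. For ferromagnets built from strongly expanding codes without redundant interactions, the Gibbs measure has been proved to split into exponentially many states [8] (see also [9]). There the free energy is analytic, so there is no Kauzmann transition. In the opposite direction, Griffiths' inequalities make the overlaps of a ferromagnet concentrate once infinitesimal positive fields are added [10]. To our knowledge it has remained open whether a ferromagnet of finite connectivity can have a Kauzmann transition in equilibrium at positive temperature.

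Here we show that it can. We keep the Hamiltonian of [6], its connectivity, and its local geometry up to any fixed distance, and we change only the way in which long loops are closed. We also show where such improvements must stop: the transition can never start from the paramagnet, as the supercooled one does.

A *lattice* is a set $E$ of plaquettes, each containing three of the $N$ spins $S_i=\pm1$. The energy is

$$H=-\sum_{[i,j,l]\in E}S_iS_jS_l .\tag{1}$$

The connectivity of a spin is the number of plaquettes containing it. Lengths of paths and loops are counted in plaquettes. The overlap of two configurations is $N^{-1}\sum_iS_iS_i'$. At temperature $T=1/\beta$ the *paramagnetic* energy is $-|E|\tanh\beta$.

**Theorem 1.** Fix $k\ge3$, $R\ge3$ and $0<\eta<1/2$. There is $T_0>0$ such that, for every $T_K\in(0,T_0)$, there is a sequence of lattices with $N\to\infty$, connectivity exactly $k+1$, no loop shorter than $R$, and a unique ground state, with the following property. There are disjoint sets of configurations $\Omega_g$, called *valleys*, and constants $c,C>0$, all independent of $T$, such that for each fixed $T\in(0,T_0]$:

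- (i) The Gibbs weights $w_g$ of the valleys add up to $1-O(e^{-N})$. Each valley is surrounded by a shell of extensive width and of weight at most $e^{-N}w_g$. Within a valley $\sum_j|\langle S_iS_j\rangle-\langle S_i\rangle\langle S_j\rangle|\le C$. The overlap of two configurations is at least $1-\eta$ if they lie in the same valley, and at most $\eta$ in absolute value if they lie in different valleys.
- (ii) There is a function $u_0$, analytic on $(0,T_0]$, such that the excess energy $\langle H\rangle/N-u_0(T)$ and the configurational entropy $-N^{-1}\sum_gw_g\ln w_g$ both lie between $c(T-T_K)_+-o(1)$ and $C(T-T_K)_++o(1)$.
- (iii) The sum $Y=\sum_gw_g^2$ tends to zero for $T\ge T_K$. For $T<T_K$ it tends to a limit smaller than one, lying between $c(T_K-T)$ and $C(T_K-T)$. The ranked weights then converge to positive numbers $w_{(1)}\ge w_{(2)}\ge\dots$ of sum one. As $r\to\infty$, all limit points of $-\ln w_{(r)}/\ln r$ lie between $(T_K/T)^{1-\eta}$ and $(T_K/T)^{1+\eta}$.

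Thus there is no latent heat, and the specific heat averaged over $[T_K,T]$ exceeds its continuation from below by an amount of order one. Below $T_K$ the overlap has a peak of weight $Y$ near one and a peak of weight $1-Y$ near zero. For comparison, one-step replica symmetry breaking in the random energy model gives $\overline Y=1-T/T_K$ and $w_{(r)}\sim r^{-T_K/T}$ [3].

**Theorem 2.** Take any sequence of lattices of connectivity at most $D$, and fix $\beta,\Delta>0$. Suppose that at inverse temperature $\beta$ two sets $\Omega,\Omega'$ have Gibbs weights $e^{-o(N)}$, and that their conditional magnetizations satisfy $\sum_i|\langle S_i\rangle_\Omega-\langle S_i\rangle_{\Omega'}|\ge\Delta N$. Then for every $\beta'>\beta$

$$\liminf_{N\to\infty}\frac{-\langle H\rangle_{\beta'}-|E|\tanh\beta}{N}\ \ge\ \frac{\Delta^2}{16\cosh^2\beta}\,64^{-(3D)^r},\qquad r=\left\lceil\frac{\ln(4/\Delta)}{\ln\coth\beta}\right\rceil .\tag{2}$$

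In particular, suppose that the energy density is paramagnetic above some $T_K>0$, and that such sets exist, with a fixed $\Delta$, at temperatures tending to $T_K$ from below. Then the energy jumps at $T_K$.

We begin with Theorem 1. Most plaquettes will form a *skeleton* whose exponentially many ground states are far apart and thermally stable. The others, grouped into *sensors*, lift the degeneracy. They are arranged so that about $\sqrt N$ blocks of information melt at different temperatures, the lowest of which tends to $T_K$.

Write $S_i=(-1)^{x_i}$ with $x\in\mathbb F_2^N$, identify $x$ with its support, and let $|x|$ be its size. If $U(x)$ plaquettes are violated, then $H=2U-|E|$. Put $D=k+1$. Constants may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Until $T_K$ is chosen, constants depend only on $k,R,\eta$.

Call a family of linear systems over $\mathbb F_2$ *sound* if each equation contains boundedly many bits, each bit occurs in boundedly many equations, and a word violating $A$ equations is within distance $\kappa A$ of a solution, with $\kappa$ fixed. We use the existence of good locally testable codes [11], in the form of [12, Theorem 4]:

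*There are $\delta\in(0,1/2]$ and a sound family with solution spaces $\mathcal C_n\subset\mathbb F_2^n$, one for each $n$, such that $\dim\mathcal C_n\ge n/2$ and all nonzero words of $\mathcal C_n$ have weight at least $\delta n$.*

Consider the $\ell\times\ell$ arrays whose rows and columns belong to $\mathcal C_\ell$, with $\ell\to\infty$. The next fact is known, and its proof follows an idea in [12].

**Lemma 1.** The row and column equations form a sound system.

*Proof.* Let an array violate $A$ equations. Correct its rows with $O(A)$ changes, after which $O(A)$ column equations are violated. One equation of $\mathcal C_\ell$, applied to all the columns, produces a sum of rows, which lies in $\mathcal C_\ell$. It is therefore violated by no column or by at least $\delta\ell$ columns. So only $O(A/\ell)$ equations of $\mathcal C_\ell$ are violated by some column, and every vector in the span of the columns is within distance $a=O(A/\ell)$ of $\mathcal C_\ell$.

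If $3a\ge\delta\ell$, then $A\ge c\ell^2$ and there is nothing to prove. Otherwise the correction of such a vector is unique. It is also linear in the vector, because a word of $\mathcal C_\ell$ of weight at most $3a$ vanishes. Correcting all the columns thus preserves their linear relations, so the rows stay in $\mathcal C_\ell$. This takes at most $a\ell=O(A)$ changes. ∎

Soundness is preserved if we add bits defined as sums of two earlier bits, with bounded depth and boundedly many uses of each bit. Indeed, one can recompute the new bits, correct the array and recompute again, with $O(A)$ changes in all. Let the *triple* $(i,j,l)$, with repetitions allowed, denote the equation $s_i+s_j+s_l=0$. By introducing partial sums we write all equations as triples. The *companion* $i^\circ$ of a bit $i$ is a new bit, forced to zero by the triple $(i,i,i^\circ)$.

We also add layers of bits which are nearly balanced, following an idea of Rozenman and Wigderson (see [13]). Layer zero consists of the array and its companions. For a nonzero solution, the mean $\mu$ of $(-1)^{s_i}$ on this layer lies in $[0,1-\delta^2]$. On each layer take a regular graph of bounded degree whose nontrivial normalized eigenvalues are at most a small $\lambda$ in modulus [14]. The next layer has one bit $s_i+s_j$ for each edge $ij$, and its mean is at most $\mu^2+\lambda$ in modulus. After boundedly many steps, the last two layers have $|\mu|\le\eta/4$ for every nonzero solution. We give companions to their bits too.

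The result is a sound system of triples on $\asymp\ell^2$ bits. Call its solution space $\Gamma$. Let $I$ be an information set of $\mathcal C_\ell$, that is, a set of positions whose values are free and determine the word. A solution $g\in\Gamma$ is specified by its rows indexed by $I$, which are arbitrary words of $\mathcal C_\ell$. Below, "row" means one of these $|I|\ge\ell/2$ rows.

One of them, row 0, will carry the valleys of lowest free energy. Let $V=\bigoplus_{n\le n_1}\mathcal C_n$, where $n_1\to\infty$ so slowly that $|V|\le\ln\ell$. Choose $I'\subset I$ with $|I'|\ge\ell/3$, and assign to its positions linear forms on $V$, using every form equally often. Assign the zero form to $I\setminus I'$. This embeds $V$ in $\mathcal C_\ell$, and every position $i$ then carries a linear form $a_i:v\mapsto v_i$.

**Lemma 2.** There is a constant $p$ and a list of at most $p\ell$ triples, using each position boundedly often, such that words of $V$ violate none of them and all other words of $\mathcal C_\ell$ violate at least $\ell$.

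*Proof.* For each position $i$, draw $p=\lceil8/\delta\rceil$ independent uniform pairs $j,l\in I'$ subject to $a_j+a_l=a_i$, and list the triples $(i,j,l)$. Let $f\in\mathcal C_\ell\setminus V$. As in the Fourier analysis of linearity testing [15], the mean of $(-1)^{f_i+f_j+f_l}$ over $i,j,l$ is

$$\sum_{v\in V}\Big(1-\frac{2|f+v|}{\ell}\Big)\Big(\frac1{|I'|}\sum_{j\in I'}(-1)^{f_j+v_j}\Big)^2\le1-2\delta ,$$

by Bessel's inequality. On average $f$ thus violates at least $8\ell$ triples. By Chernoff's bound it violates fewer than $4\ell$ with probability at most $e^{-\ell}$, which allows a union bound over $f$.

Each position occurs at most $7p$ times on average. Discard the triples containing a position that occurs more than $p'$ times. For a large constant $p'$, Markov's inequality shows that at most $2\ell$ triples are discarded, with probability at least $1/2$. ∎

A sensor is a pair of triples, of one of two kinds.

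- A *fixed sensor* consists of two copies of a triple from Lemma 2, placed in row 0.
- A *switch* is placed at each position $i$ of each row. When *on*, it consists of two copies of $(i,i^\circ,i^\circ)$, which are violated by $g\in\Gamma$ exactly when $g_i=1$. When *off*, it consists of $(i,i,i^\circ)$ and $(i^\circ,i^\circ,i^\circ)$, which are satisfied by all of $\Gamma$. Both settings use each bit equally often.

The switches will be set later.

We now turn these equations into a lattice. We use covers of the bipartite spin–plaquette graph, allowing repeated spins and plaquettes in the base. Iterated double covers make all loops as long as we wish, since the mod 2 homology cover is such a cover and at least doubles the girth. Moreover, if zero is the only solution of the plaquette equations, the same holds in a double cover. Indeed, the sum of a solution and its image under the exchange of sheets descends to the base, so it vanishes. The solution then descends itself, and vanishes too.

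Three pieces are needed. A *terminal* of a piece is a spin with connectivity $D-1$ inside it.

- **Anchors.** Take spins $1,2,3$ with plaquettes $[111],[222],[333]$ and $D-3\ge1$ copies of $[123]$. Pass to an iterated double cover with all loops longer than $R$, and delete one plaquette above $[123]$. This leaves three terminals at mutual distance at least $R$. The plaquettes above $[111]$ have only the zero solution, and likewise for $[222]$ and $[333]$. So an anchor has only the zero solution, and in any configuration it has at least as many violated plaquettes as nonzero terminals.

- **Cells.** A cell represents one bit by an expander, as in [16]. Let $t$ be a multiple of 6. There is $h>0$ for which $D$-regular graphs of arbitrarily large girth and size exist such that at least $h|W|$ edges leave each set $W$ containing at most half of the vertices [17]. Fix an integer $\rho\ge\max(R,4/h)$. Take such a graph of girth above $2\rho+1$, with size a large multiple of 6, and delete $t/2$ edges at mutual distance above $2\rho$. Their endpoints are the $t$ terminals.

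  If $W$ contains $j\ge1$ terminals, at least $3j$ remaining edges leave it. It suffices to check this for connected $W$. If $j\ge2$ or $|W|\ge\rho$, then $|W|\ge j\rho$, and at least $hj\rho-j\ge3j$ edges leave. Otherwise $W$ is a tree and at least $D-1\ge3$ edges leave. In particular the graph remains connected.

  Complete each remaining edge to a plaquette with its own anchor terminal. This is possible because the number of edges is divisible by 3. The cell has two solutions, constant on the graph and zero on the anchors. In any configuration, the number $A$ of violated plaquettes is at least the number of edges with unequal ends. Hence at most $A/3$ terminals differ from the majority value on the graph.

- **Tails.** Take spins $1,2,3$ with $D$ copies of $[123]$, and pass to an iterated double cover with no loop shorter than $R$. Its spins have three colours, and their number is a multiple of 6. By Hall's theorem, each spin can be matched to a different plaquette containing it. Form a cyclic cover with $L$ sheets, in which a matched plaquette has its matched spin in sheet $j$ and its other two spins in sheet $j-1$. Unmatched plaquettes stay within a sheet. Delete the matched plaquettes with $j=0$.

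  To attach this piece to a triple, associate the three colours with its bits. Fill each vacated place with a plaquette made of that spin, a terminal of the cell of its bit, and a terminal of the companion cell. This fixes sheet 0, and each sheet determines the next. If the cells represent an element of $\Gamma$, the only solution gives every spin the value of its bit. The number of terminals used does not depend on $L$.

Replace every bit by a cell with as many terminals as it needs, each terminal being used once. Realize each triple of the sound system by $6\Lambda$ plaquettes on terminals of the corresponding cells, where $\Lambda$ is a constant fixed in Lemma 3. Attach a tail to each triple defining a bit of the last layer. These plaquettes, with those of the cells, form the skeleton. Finally realize each triple of a sensor by 6 plaquettes, so that a sensor has 12 plaquettes and 36 terminals.

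Every spin now has connectivity $D$, and $N\asymp\ell^2$. A loop either stays inside one piece or crosses an anchor or a cell between two terminals, so its length is at least $R$. The solutions of the skeleton are configurations $\hat g$ depending linearly on $g\in\Gamma$. Once $\Lambda$ is fixed, take $L$ so large that the tails contain a fraction at least $1-\eta/4$ of the spins. Then

$$\big|1-2|\hat g|/N\big|\le\eta/2\qquad(g\ne0).\tag{3}$$

If $g$ violates $y(g)$ sensors, then $U(\hat g)=12\,y(g)$. Let $A(x)$ count the skeleton plaquettes violated by $x$.

**Lemma 3.** For $\Lambda$ large enough, every $x$ can be written as $\hat g+\xi$, where $|\xi|\le CA(x)$ and $\xi$ contains at most $A(x)/2$ terminals of sensors.

*Proof.* Let $A=A(x)$, let $A_1$ of these violations lie in cells, and let $s$ be the word of majority values. At most $A_1/3$ terminals disagree with $s$. A triple violated by $s$ has $6\Lambda$ plaquettes, each of which is violated or contains such a terminal. So $s$ violates at most $A/(6\Lambda)$ triples, and differs from some $g\in\Gamma$ in at most $\kappa A/(6\Lambda)$ bits.

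A cell has at most $t_1$ terminals of sensors, with $t_1$ independent of $\Lambda$. For $\Lambda\ge\kappa t_1$, the set $\xi=x+\hat g$ contains at most $A/3+A/6$ of them. Finally, $\xi$ vanishes on every cell with no violation and with $s_i=g_i$. It also vanishes on every tail with no violation that is attached only to such cells. There remain $O(A)$ pieces of bounded size. ∎

Since $A(\hat g'+\xi)=A(\xi)$, any $\xi$ given by the lemma satisfies

$$U(\hat g'+\xi)-U(\hat g')\ \ge\ A(\xi)/2\ \ge\ c|\xi|\tag{4}$$

for all $g'\in\Gamma$ and all settings of the switches. Fix a small $\varepsilon\le\eta/8$. Then (4) also holds whenever $|\xi|\le2\varepsilon N$. Indeed, the lemma applied to $x=\xi$ gives $|\hat g|\le C\varepsilon N$, which forces $g=0$ by (3).

We define the valleys by

$$\Omega_g=\{\hat g+\xi:\ |\xi|\le\varepsilon N\}.$$

Their disjointness and their overlaps follow from (3). Take $\beta_0=1/T_0\ge2$ so large that $2^Ne^{-2\beta_0c\varepsilon N}\le e^{-N}$. By (4), the shell $\varepsilon N<|\xi|\le2\varepsilon N$ has weight at most $e^{-N}w_g$. By Lemma 3 and (4), the complement of all the valleys has weight at most $e^{-N}$.

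The free energy of a valley can be computed by a polymer expansion [18], used on expanders as in [19]. Declare two spins adjacent if they share a skeleton plaquette or a sensor. This graph has bounded degree and does not depend on the switches. A polymer is a connected set $\gamma$ with $|\gamma|\le\varepsilon N$, and its activity is $e^{-2\beta[U(\hat g+\gamma)-U(\hat g)]}$. The activity depends on $g$ and on the switches only through the *labels* of the sensors meeting $\gamma$: off, satisfied or violated. Let $\Xi_g\ge1$ be the partition function of disjoint, non-adjacent polymers. By (4), families of total size above $\varepsilon N$ contribute at most $e^{-N}$. Therefore

$$w_g=\big(1+O(e^{-N})\big)\frac{e^{-G_\beta(g)}}{\sum_{g'}e^{-G_\beta(g')}},\qquad G_\beta(g)=24\beta\,y(g)+\ln\Xi_0-\ln\Xi_g .\tag{5}$$

We use the Kotecký–Preiss theorem [18] in the following form. Given a degree bound and $\theta>0$, suppose that all activities are at most $e^{-\tau|\gamma|}$ in modulus, with $\tau$ large enough. Then $\ln\Xi=\sum_X\phi_X$, where $X$ runs over connected sets and $\phi_X$ is analytic in the activities of the polymers inside $X$. Moreover $|\phi_X|\le\bar\phi_X$, where the $\bar\phi_X$ do not depend on the activities and $\sum_{X\ni i}|X|\bar\phi_X\le\theta$ for all $i$.

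For large $\beta_0$, (4) makes this valid on $\operatorname{Re}\beta\ge\beta_0-1$, even with complex fields of modulus at most one on two spins $i,j$. Cauchy's estimate then bounds their connected correlation in a valley by $\sum_{X\ni i,j}\bar\phi_X+O(e^{-N})$. This completes (i).

The interaction between two sensors $\sigma,\sigma'$ is controlled by

$$J(\sigma,\sigma')=4\sum_{X\text{ meeting }\sigma\text{ and }\sigma'}\bar\phi_X .$$

We take $\theta$ so small that $\sum_{\sigma'}J(\sigma,\sigma')\le\eta/(p+1)$. Only sets meeting a violated sensor contribute to $\ln\Xi_0-\ln\Xi_g$, so its modulus is at most $\eta\,y(g)$. By Cauchy's estimate the same bound holds for its derivative. For $\beta\ge\beta_0$ we obtain

$$23\beta\,y\le G_\beta\le25\beta\,y,\qquad(1-\eta)G_\beta\le\beta\,\partial_\beta G_\beta\le(1+\eta)G_\beta .\tag{6}$$

We also require $23\beta_0\delta\ge6$. This fixes $T_0$.

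Now choose $T_K<T_0$. Put $G=G_{1/T_K}$ and $B=25/T_K$, so that $y\le G\le By$. It remains to set the switches.

First number the other rows $b=1,\dots,|I|-1$. Let $J_b$ be the sum of $J(\sigma,\sigma')$ over $\sigma$ in row $b$ and $\sigma'$ in rows $0,\dots,b-1$. The total interaction of one row with all sensors is at most $\ell$. At each step we choose the remaining row that interacts least with the previous ones, which gives

$$J_b\le\min\Big(\ell,\frac{b\ell}{|I|-b}\Big)\le4b.\tag{7}$$

Next, for each coordinate of each summand $\mathcal C_n$ of $V$, select a different switch in row 0 whose position carries that linear form. There are at most $n_1^2=O((\ln\ln\ell)^2)$ choices, each among at least $\ell/(3\ln\ell)$ positions. The same greedy rule makes the sum of $J(\sigma,\sigma')$ over distinct selected switches at most one. The other switches of row 0 stay off.

A *block* is either a row $b\ge1$, with $n=\ell$, or a summand of $V$. In both cases it is a copy of $\mathcal C_n$ inside $\Gamma$, with one switch for each coordinate, and its words violate no other sensors. Let $z=\sum_{f\ne0}e^{-G(f)}$, summed over the block.

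**Lemma 4.** There are $\delta'\in(0,\delta]$ and $n_0$ with the following property. For a block of length $n\ge n_0$, any setting of the other switches and any target $\zeta\in[-5n,0]$, its switches can be set so that $\zeta-B\le\ln z\le\zeta$ and each nonzero word violates at least $\delta'n$ of them.

*Proof.* Turn on an information set, and turn on each other switch independently with a small probability $q$. Choose $\delta'\le q\delta/4$ so small that at most $e^{q\delta n/32}$ words have weight below $\delta'n$ on the information set. Each nonzero word of this kind has at least $\delta n/2$ ones elsewhere. By Chernoff's bound, it violates fewer than $q\delta n/4$ switches with probability at most $e^{-q\delta n/16}$.

For large $n$ we can therefore obtain the required number of violations with at most $2qn$ additional switches. For this setting

$$z\ge e^{-2qnB}\big[(1+e^{-B})^{n/2}-1\big]\ge1,$$

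provided $q$ is small and $n$ is large. With all switches on, $\ln z\le n\ln2-23\beta_0\delta n\le-5n$. Turning on one switch changes every $G(f)$, and hence $\ln z$, by at most $B$. Turn them on one at a time, and stop as soon as $\ln z\le\zeta$. ∎

Start with all switches off, and treat the rows $b\ge1$ in decreasing order, with target $\zeta=-5b$. Let $G^{(b)}$ be the function $G$ on row $b$ just after that row has been set.

Then treat the summands of $V$ in increasing order. Let $G^{[n]}$ and $z_n$ be the values of $G$ and $z$ on the $n$th summand just after it has been set. We may assume $n_0\ge2e^B$. For $n<n_0$, turn all switches on. For $n\ge n_0$, use $\zeta=-\ln(4n)$ if $\sum_{j<n}\ln(1+z_j)\ge\frac12\ln n$, and $\zeta=B+\ln(2/n)$ otherwise. The increment $\ln(1+z_n)$ is at most $\frac12\ln(1+1/n)$ in the first case, and at least this in the second. Hence

$$z_n\asymp1/n,\qquad\prod_{j\le n}(1+z_j)\asymp\sqrt n.\tag{8}$$

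The lattice is now complete. Every $g\ne0$ violates a sensor, so the ground state is unique by Lemma 3 and (4).

Write $g=\sum_bg_b$, where $g_b\in\Gamma$ agrees with $g$ on row $b$ and vanishes on the other rows. Likewise write $v=\sum_nv_n$ for $v\in V$. On the final lattice,

$$\Big|G(g)-G(g_0)-\sum_{b\ge1}G^{(b)}(g_b)\Big|\le\sum_{b\ge1:\ g_b\ne0}4b,\qquad\Big|G(v)-\sum_nG^{[n]}(v_n)\Big|\le1.\tag{9}$$

To see this, add the $g_b$ in increasing order, and expand the increment of $G$ in the terms $\phi_X$. Only sets $X$ meeting a sensor of row $b$ contribute. The labels on rows $b$ and higher are the same as in the definition of $G^{(b)}(g_b)$. The two expressions therefore differ only through sets that also meet a sensor of an earlier row, and so by at most $J_b\le4b$. The same argument for the summands of $V$ gives the second bound.

The thermodynamics follows from the function $Q(m)=\sum_ge^{-mG(g)}$. Nonzero words of row $b$ have $\delta'\ell\le G^{(b)}\le B\ell$. For $0<m\le1$, (9) and the targets $-5b$ give

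$$\prod_{b\ge1}\big(1+e^{(1-m)\delta'\ell-9b-B}\big)\ \le\ Q(m)\ \le\ \sum_{g_0}e^{-mG(g_0)}\prod_{b\ge1}\big(1+e^{(1-m)B\ell-b}\big).$$

The sum over $g_0$ is at most $2^\ell$. Since $N\asymp\ell^2$, we find

$$c(1-m)^2N-o(N)\le\ln Q(m)\le C(1-m)^2N+o(N).\tag{10}$$

At $m=1$, Lemma 2 bounds the sum over $g_0$ by $|V|+2^\ell e^{-\ell}$, so that $Q(1)\le C\ln\ell$. Every $g\notin V$ has $G(g)\ge\delta'\ell$. Consequently

$$\sum_{g\notin V}e^{-mG(g)}\to0\qquad(m>1).\tag{11}$$

Other temperatures are reached by integrating (6):

$$m_-G\le G_\beta\le m_+G,\tag{12}$$

where $m_-\le m_+$ are the two numbers $(T_K/T)^{1\pm\eta}$.

We can now prove (ii). The functions $N^{-1}\ln\Xi_0$ are analytic and uniformly bounded on $\operatorname{Re}\beta>\beta_0-1$. By Montel's theorem they converge along a subsequence to an analytic function $\psi$. Put $u_0=-D/3-\psi'(\beta)$. Let a bar denote the average over $g$ with weights proportional to $e^{-G_\beta}$, and let $\Psi(s)=\ln\sum_ge^{-sG_\beta(g)}$. This function is convex and nonnegative, and $\overline{G_\beta}=-\Psi'(1)$. The polymer representation differs from the Gibbs measure by $O(e^{-N})$ in total variation, so

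$$\langle H\rangle=Nu_0+\overline{\partial_\beta G_\beta}+o(N),\qquad-\sum_gw_g\ln w_g=\overline{G_\beta}+\Psi(1)+o(1).$$

For $T_K<T\le T_0$ we have $1-m_\pm\asymp T-T_K$. Convexity and (12) give

$$\frac{\ln Q(m_+)-\ln Q(1)}{1/m_--1}\ \le\ \overline{G_\beta}\ \le\ \frac{\ln Q(m_-^2)}{1-m_-}.$$

By (10), both sides are of order $(T-T_K)N$, and $\Psi(1)\le C(T-T_K)^2N+o(N)$. For $T\le T_K$ we have $\Psi(1)\le\ln Q(1)=o(N)$. Also $\overline{G_\beta}\le\ln Q(s)/(1-s)$ for every $s\in(0,1)$, so $\overline{G_\beta}=o(N)$ by (10). Together with (6), this proves (ii).

We turn to (iii). For $T\ge T_K$ we have $Y\le\max_gw_g\le(1+o(1))/Q(1)$, and $Q(1)\to\infty$ by (8) and (9).

For $T<T_K$, only the valleys in $V$ matter, by (11) and (12). Along a diagonal subsequence, all the $G^{[n]}$ converge, and $G_\beta(v)$ converges for all $\beta\ge\beta_0$ and all $v\in V_\infty=\bigoplus_{n\ge1}\mathcal C_n$. We use the same symbols for the limits. For $1<m\le3$, the sums $z_n(m)=\sum_{f\ne0}e^{-mG^{[n]}(f)}$ satisfy

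$$z_ne^{-(m-1)Bn}\le z_n(m)\le z_ne^{-(m-1)\delta'n}.$$

The upper bound and (9) control the tails uniformly in $N$. So the weights converge to positive limits of sum one, and $\lim Y<1$.

Since $z_n\asymp1/n$, replacing $z_n(m)$ by $z_n$ for $n\le1/(m-1)$, and by zero for larger $n$, changes $\sum_n\ln(1+z_n(m))$ by $O(1)$. Thus (8) and (9) give

$$\sum_{v\in V_\infty}e^{-mG(v)}\asymp(m-1)^{-1/2}.\tag{13}$$

Now $\lim Y=\sum_ve^{-2G_\beta(v)}/(\sum_ve^{-G_\beta(v)})^2$, and the numerator lies in $[1,C]$. By (12) and (13), $\lim Y\asymp T_K-T$ for $T_K/2\le T<T_K$. At lower temperatures both sides are of order one.

Finally, let $\nu(\mathcal E)$ count the $v\in V_\infty$ with $G(v)\le\mathcal E$. Equation (13) implies $\nu(\mathcal E)\le e^{\mathcal E+o(\mathcal E)}$. Conversely, by (8) each summand has a level $\mathcal E_n\in[\delta'n-1,Bn]$ such that at least $ce^{\mathcal E_n}/n^2$ of its words have $G^{[n]}\in[\mathcal E_n,\mathcal E_n+1)$. Combining these words for $n\le j$ gives

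$$\ln\nu\Big(\sum_{n\le j}\mathcal E_n+j+1\Big)\ge\sum_{n\le j}\mathcal E_n-O(j\ln j).$$

The sums are of order $j^2$ and have increments $O(j)$, so $\ln\nu(\mathcal E)\sim\mathcal E$. The $r$th smallest value of $G$ is therefore $(1+o(1))\ln r$, and (12) gives the last assertion of (iii). Theorem 1 is proved. ∎

We now prove Theorem 2. The idea that the energy of a ferromagnet controls its other correlations goes back to Lebowitz [20]. Write $S_A$ for a product of spins. For nonnegative couplings and fields, the Griffiths–Ginibre inequalities [21] state that $\langle S_A\rangle\ge0$ and $\langle S_AS_{A'}\rangle\ge\langle S_A\rangle\langle S_{A'}\rangle$. They also state that $\langle S_A\rangle$ bounds the modulus of the same correlation in any system whose couplings and fields are no larger in modulus.

Put $t=\tanh\beta$ and $P=(3D)^r$. Let $\langle\cdot\rangle_h$ refer to the weight $\exp(-\beta H+\sum_jh_jS_j)$ with all $|h_j|\le\lambda$, and let $\langle\cdot\rangle_+$ refer to the case $h_j=\lambda$. Set

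$$\epsilon=N^{-1}\sum_{e\in E}\big(\langle S_e\rangle_+-t\big).$$

We claim that there are numbers $\mu_i$, independent of the fields, such that

$$\frac1N\sum_i|\langle S_i\rangle_h-\mu_i|\ \le\ \omega:=t^r+8^P\cosh\beta\,\sqrt\epsilon+P\lambda.\tag{14}$$

Fix $i$. Let $W$ be the set of spins at distance less than $r$ from $i$, and let $E_i$ be the set of plaquettes meeting $W$. Both have at most $P$ elements. Remove the fields on $W$, which changes $\langle S_i\rangle$ by at most $P\lambda$. Let $\langle\cdot\rangle'$ be the average when $E_i$ is removed too. For $F\subset E_i$ put $S_F=\prod_{e\in F}S_e$. Then

$$\langle S_i\rangle=\frac{\sum_Fb_F}{\sum_Fa_F},\qquad a_F=t^{|F|}\langle S_F\rangle',\qquad b_F=t^{|F|}\langle S_iS_F\rangle'.$$

These terms are bounded in modulus by their values $a_F^+,b_F^+$ when all the remaining fields equal $\lambda$. Let $\alpha_i=\sum_{F\ne\emptyset}a_F^+$, so that $1+\alpha_i\le2^P$. Differentiating with respect to the coupling of a plaquette $e\in E_i$, and then restoring the positive fields on $W$, gives

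$$0\le\frac{\sum_{F\ni e}a_F^+}{1+\alpha_i}\le\frac{t}{1-t^2}\big(\langle S_e\rangle_+-t\big).$$

Each plaquette lies in at most $P$ of the sets $E_i$. Hence

$$N^{-1}\sum_i\alpha_i\le P2^P\epsilon\cosh^2\beta.\tag{15}$$

Consider first the sets with $|F|<r$. Split $F$ into the part $F_1$ connected to $i$ and the rest $F_2$. The spin $i$ and the spins of $F_1$ lie in $W$, so they are free under $\langle\cdot\rangle'$, and they do not occur in $F_2$. Thus $b_F=0$ unless $S_iS_{F_1}\equiv1$, in which case $b_F=t^{|F_1|}a_{F_2}$. The terms with $F_2=\emptyset$ do not depend on the fields, and we call their sum $\mu_i$. The others total at most $2^P\alpha_i$ in modulus.

For the remaining sets, let $M=\sum_{|F|\ge r}b_F^+$. The second Griffiths inequality gives $b_F^+b_{F'}^+\le a^+_{F\triangle F'}$, while $(b_F^+)^2\le t^rb_F^+$. Therefore $M^2\le t^rM+2^P\alpha_i$, and $M\le t^r+(2^P\alpha_i)^{1/2}$. Since also $|\langle S_i\rangle-\sum_Fb_F|\le\alpha_i$, we obtain

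$$|\langle S_i\rangle_h-\mu_i|\le t^r+(2^P+1)\alpha_i+(2^P\alpha_i)^{1/2}+P\lambda .$$

The two middle terms add up to at most $3\cdot2^{3P/2}\sqrt{\alpha_i}$. Averaging over $i$ and using (15) proves (14).

Let $s_i$ be the sign of $\langle S_i\rangle_\Omega-\langle S_i\rangle_{\Omega'}$, and let $\mathcal M=\sum_is_i(S_i-\mu_i)$. Integrating (14) along fields proportional to $s_i$ gives $\ln\langle e^{\pm\lambda\mathcal M}\rangle\le\lambda N\omega$ at zero field. Restrict the average with the plus sign to $\Omega$ and the other to $\Omega'$, apply Jensen's inequality, and add. This yields $\lambda\Delta N-o(N)\le2\lambda N\omega$.

The field changes the logarithm of the partition function by at most $\lambda N$. Convexity in $\beta$ therefore gives

$$\epsilon\le\frac{-\langle H\rangle_{\beta'}-|E|\,t}{N}+\frac{2\lambda}{\beta'-\beta}.$$

Let $N\to\infty$ and then $\lambda\to0$. Since $t^r\le\Delta/4$, we obtain (2). ∎

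The two theorems show how much of the picture of [6] can survive in equilibrium. The transition found there starts from the paramagnet, has a discontinuous overlap and has no latent heat. By Theorem 2, no lattice of bounded connectivity gives the Gibbs measure of (1) all three features. By Theorem 1, it is enough to give up the first. The threshold $k=3$ is also optimal. If $k\le2$ and the ground state is unique, the plaquette variables are independent and the energy is paramagnetic at all temperatures, so Theorem 2 excludes two valleys of nonvanishing weight.

In our example the crystal and the ideal glass appear together. The valley of the all-up configuration has vanishing weight above $T_K$, and is the heaviest of infinitely many below it. An infinitesimal uniform field selects it, in agreement with [10].

The construction has limits. The lattices are inhomogeneous and atypical, and $T_0$ depends on $R$, so we do not obtain the transition with diverging girth. The linear laws are proved up to constant factors. The weights have the power-law tail of the one-step solution, within the tolerance $\eta$, but they are deterministic and do not follow its Poisson–Dirichlet statistics. Whether a ferromagnet in which all sites are equivalent can have an equilibrium entropy crisis remains open.
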